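# The Price of Labels in Selective Sampling on Graphs with Square Loss

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A selective sampler on a graph predicts node labels one at a time and sees only the labels it pays for. Gu, Aggarwal, Liu and Han introduced this problem on top of Learning with Local and Global Consistency (LLGC). We ask how few labels such a learner can use. The graph is any connected, undirected, weighted graph. The labels are arbitrary signs fixed in advance, and regret is measured in square loss against the offline LLGC objective. When a label costs $c\le1$, we prove that the minimax expected sum of regret and label cost is $\Theta(\Gamma+\sqrt c\,S)$ on every graph and for every order of the nodes, with absolute constants. Here $\Gamma$ is the order of the regret when labels are free, and $S$ is the sum of the Euclidean norms of the personalized PageRank vectors of the graph. The lower bound covers adaptive randomized learners that know the order. The upper bound is attained in polynomial time by a sampler that does not know the order and ignores labels when choosing its queries. For an arbitrary price and a known order, we show that label-independent sampling with linear prediction is optimal within a factor of 30.

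**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Selective sampling on graphs, Minimax regret, Label complexity, Personalized PageRank, Maximum principle

## 1. INTRODUCTION

Selective sampling trades prediction quality against the cost of labels. Gu et al. [14] brought it to graphs. They turned LLGC [21] into an online ridge regression, OLLGC, and bounded its square-loss regret by a cut term plus a log-determinant. They then added a query rule based on predictive variance. In their experiments the resulting sampler, SSLGC, was about as accurate as OLLGC while using substantially fewer labels.

This raises a question about each individual graph: how many labels are needed to stay close to the regret of a learner that sees all of them? The ranks and determinants in the existing bounds do not answer it. We show that the answer is governed by a different quantity.

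Let $\mathbf L$ be the graph Laplacian and $\mu>0$ the LLGC parameter, and put

$$\mathbf K=(\mathbf I+\mu\mathbf L)^{-1},\qquad a_v=\|\mathbf K\mathbf e_v\|,\qquad S=\sum_v a_v .$$

The column $\mathbf K\mathbf e_v$ is a personalized PageRank vector. It is the law of the continuous-time random walk from $v$, stopped at an exponential time of mean $\mu$. Also put

$$\Gamma=\min\{\operatorname{tr}\mathbf D:\ \mathbf D\text{ diagonal and nonnegative},\ \det(\mathbf I-\mathbf K+\mathbf D)\ge1\}.$$

On unweighted graphs with $\mu\ge1$, $\Gamma$ is within a constant factor of $\ln n$ plus the full-rank log-determinant of [14].

Let $R(c)$ be the minimax expected value of the square-loss regret plus $c$ times the number of queries, against arbitrary labels fixed in advance. Our main result is that, for every connected graph, every order and $0\le c\le1$,

$$\frac1{30}\max\Big\{\Gamma,\ \frac{\sqrt c\,S}{182}\Big\}\le R(c)\le4\Gamma+13\sqrt c\,S .\tag{1}$$

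The paper makes three contributions.

1. We give a sampler that attains the upper bound without knowing the order. Its analysis rests on an inequality for graph leverage scores that has no logarithmic factor and fails for general features.
2. We prove the lower bound in (1). On the way, we determine $R(c)$ within a factor of 30 for every $c\ge0$ and every known order. This shows that adaptive queries and nonlinear predictions gain at most that factor.
3. We compute the number of labels needed for regret $8\Gamma$ on cliques and on tori of dimension one to four. We also show that a deterministic sampler, such as SSLGC, has linear worst-case regret whenever it always skips a constant fraction of the labels.

Our benchmark is the LLGC objective that appears in Eq. (2) and Corollary 5 of [14]. Theorem 7 of [14] concerns classification regret under a stochastic label model, and our lower bounds make no claim about that model.

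Section 2 discusses earlier work. Section 3 treats learning with all labels, Section 4 presents the sampler, and Section 5 proves the lower bounds. Section 6 works out examples and Section 7 concludes.

### 1.1 Notation

Bold lower case letters are vectors and bold upper case letters are matrices. We write $\mathbf e_v$ for a standard basis vector, $\|\cdot\|$ for the Euclidean norm, and $\preceq$ for the semidefinite order. The graph is connected and undirected, with $n\ge2$ nodes and nonnegative edge weights $A_{uv}$. Its Laplacian has eigenvalues $0=\sigma_1<\sigma_2\le\dots\le\sigma_n$. Nodes are numbered $1,\dots,n$ in order of arrival.

## 2. RELATED WORK

### 2.1 Online Learning

Herbster and Pontil [16] bounded the mistakes of a graph Perceptron by cut size and resistance diameter. For square loss, log-determinant regret bounds are due to Vovk [20] and Azoury and Warmuth [1], whose forecaster we use. Bartlett et al. [2] found the exact minimax strategy for a known sequence of covariates, under a compatibility condition on the label range. Gaillard et al. [13] sharpened the worst-case bounds for known covariates. Koolen et al. [18] studied the minimax problem with a smoothness penalty along a path. These works observe every label. Our focus is the term $\sqrt c\,S$, which is absent from their setting.

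### 2.2 Active Learning

Offline label selection on graphs has been analyzed through cut size [15, 6, 17]. In that problem the queries precede all predictions and the loss counts mistakes. Square roots of leverage scores have been used as sampling weights for offline recovery of graph signals [10]. Semidefinite programs have been used to design linear estimators for worst-case bounded data under a given sampling distribution [9]. The program in Section 5 also chooses the sampling distribution, and we compare its value with all adaptive strategies.

### 2.3 Selective Sampling

The query rule of SSLGC comes from [5]. Importance weighting of sampled labels comes from label-efficient prediction [7]. Online active regression [8] seeks a multiplicative approximation to a least-squares solution, which is a different objective from ours.

The closest result is due to Chen, Luo, Ma and Zhang [11]. They assume a correct linear model and a stream made of domains with dimensions $d_u$ and durations $T_u$. With $Q$ labels they obtain regret $\tilde O((\sum_u\sqrt{d_uT_u})^2/Q)$, and they construct streams on which this is tight up to logarithms. When $\mathbf K$ averages over disjoint clusters, $S$ is their sum with $d_u=1$. Our bounds assume neither a label model nor a cluster structure. They hold on each given graph and order, and they are tight up to constants.

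## 3. ONLINE LEARNING WITH ALL LABELS

### 3.1 Learning with Local and Global Consistency

For $\mathbf y\in\{\pm1\}^n$, the optimal value of the LLGC objective, without the factor $1/2$ used in [14], is

$$\mathrm{OPT}(\mathbf y)=\min_{\mathbf f\in\mathbb R^n}\ \|\mathbf f-\mathbf y\|^2+\mu\,\mathbf f^\top\mathbf L\mathbf f=\mathbf y^\top(\mathbf I-\mathbf K)\mathbf y.$$

The regret of real predictions $\hat y_1,\dots,\hat y_n$ is

$$\mathrm{Reg}=\sum_t(\hat y_t-y_t)^2-\mathrm{OPT}(\mathbf y)=\sum_t(\hat y_t^2-2\hat y_ty_t)+\mathbf y^\top\mathbf K\mathbf y.\tag{2}$$

For nonzero $\mathbf w\in[0,1]^n$, let $\mathbf G_{\mathbf w}=(\mu\mathbf L+\operatorname{diag}\mathbf w)^{-1}$. A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. Together with $\mathbf L\mathbf 1=\mathbf 0$, this gives

$$\mathbf G_{\mathbf w}\ge0\text{ entrywise},\qquad\mathbf G_{\mathbf w}\mathbf w=\mathbf 1,\qquad\mathbf G_{\mathbf w}\succeq\mathbf K.\tag{3}$$

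In particular, $\mathbf K$ is symmetric, positive definite and stochastic.

### 3.2 Online Learning

Let $\mathbf G_t$ be $\mathbf G_{\mathbf w}$ for the indicator $\mathbf w$ of $\{1,\dots,t\}$, so that $\mathbf G_n=\mathbf K$. Define

$$r_t=\mathbf G_t(t,t),\qquad\Delta_t=r_t-K_{tt}\ge0.$$

By (3), $0<r_t\le1$ and $r_1=1$. Let $\mathbf B^\circ$ be the strictly lower triangular matrix with entries $B^\circ_{ts}=\mathbf G_t(t,s)$ for $s<t$. The predictions $\mathbf B^\circ\mathbf y$ are those of the Vovk–Azoury–Warmuth forecaster. The first part of the next lemma is its standard analysis.

**Lemma 1.** *The predictions $\mathbf B^\circ\mathbf y$ have regret at most $\sum_tr_t$. Moreover, $\|\mathbf B^\circ\mathbf e_s\|^2\le\Delta_s$ for every $s$.*

*Proof.* For $t\ge2$, the Sherman–Morrison identity gives

$$\mathbf G_{t-1}-\mathbf G_t=\frac{\mathbf G_t\mathbf e_t\mathbf e_t^\top\mathbf G_t}{1-r_t}\succeq\mathbf G_t\mathbf e_t\mathbf e_t^\top\mathbf G_t.\tag{4}$$

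Put $\mathbf b_t=\sum_{s\le t}y_s\mathbf e_s$, so that $\hat y_t=\mathbf e_t^\top\mathbf G_t\mathbf b_{t-1}$. By (4),

$$\mathbf b_t^\top\mathbf G_t\mathbf b_t\le\mathbf b_{t-1}^\top\mathbf G_{t-1}\mathbf b_{t-1}-\hat y_t^2+2\hat y_ty_t+r_t .$$

Also $\hat y_1=0$ and $\mathbf b_1^\top\mathbf G_1\mathbf b_1=r_1$. Summing over $t$ and using (2) proves the first claim. For the second, sum the $(s,s)$ entry of (4) over $t>s$. □

### 3.3 Theoretical Analysis

We next show that $\sum_tr_t$ depends on the order only through a constant factor. For a semidefinite matrix $\mathbf M$, define the pivots

$$\delta_t(\mathbf M)=\min\{\mathbf x^\top\mathbf M\mathbf x:\ x_1=\dots=x_{t-1}=0,\ x_t=1\}.$$

If $\mathbf M$ is definite, then $\mathbf M=\mathbf U^\top\operatorname{diag}(\delta_t)\mathbf U$ with $\mathbf U$ unit lower triangular, and $\det\mathbf M=\prod_t\delta_t$. Minimizing $\mathrm{OPT}(\mathbf x)$ over $x_{t+1},\dots,x_n$ removes the corresponding loss terms. Therefore

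$$\delta_t(\mathbf I-\mathbf K)=\min_{\mathbf f}\ (f_t-1)^2+\sum_{s<t}f_s^2+\mu\,\mathbf f^\top\mathbf L\mathbf f=1-r_t.\tag{5}$$

**Lemma 2.** *For every order, $\Gamma\le\sum_tr_t\le4\Gamma$.*

*Proof.* Take $\mathbf D=\operatorname{diag}(r_t)$. By (5), every pivot of $\mathbf I-\mathbf K+\mathbf D$ is at least one. This proves the first inequality.

Now let $\mathbf D$ attain $\Gamma$, and factor $\mathbf M=\mathbf I-\mathbf K+\mathbf D$ as above. Since $\det\mathbf M\ge1$, the AM–GM inequality gives $\sum_t\delta_t\ge n$.

Let $z_1=0$, and give $(z_2,\dots,z_n)$ the Gaussian density proportional to $\exp(-\mathbf z^\top(\mathbf I-\mathbf K)\mathbf z/2)$. Put $Y_t=e^{\mathrm iz_t}$. By (5), for $t\ge2$ the conditional variance of $z_t$ given its predecessors is $1/(1-r_t)$. The conditional mean of $Y_t$ therefore has squared modulus $e^{-1/(1-r_t)}\le(1-r_t)/e$. Hence

$$\mathbb E|(\mathbf U\mathbf Y)_t|^2\ge1-(1-r_t)/e,$$

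and this also holds for $t=1$.

On the other hand,

$$\tfrac12\sum_{u,v}K_{uv}\,\mathbb E(z_u-z_v)^2=\mathbb E\,\mathbf z^\top(\mathbf I-\mathbf K)\mathbf z=n-1.$$

Jensen's inequality with weights $K_{uv}/n$ gives

$$\mathbb E\,\mathbf Y^*\mathbf M\mathbf Y=\Gamma+\sum_{u,v}K_{uv}\big(1-e^{-\mathbb E(z_u-z_v)^2/2}\big)\le\Gamma+n(1-1/e).$$

The left side equals $\sum_t\delta_t\,\mathbb E|(\mathbf U\mathbf Y)_t|^2$. Using $\sum_t\delta_t\ge n$, we obtain $\sum_t\delta_tr_t\le e\Gamma$.

Finally, $\delta_t\le M_{tt}\le1+D_{tt}$ and $r_t\le1$, so $r_t\le\delta_tr_t+(1+D_{tt}-\delta_t)$. Summing gives $\sum_tr_t\le(e+1)\Gamma$. □

Let $\Lambda=\sum_{i\ge2}\ln(1+1/(\mu\sigma_i))$. This is the log-determinant in Theorem 4 of [14] at full rank, when every round causes an update.

**Corollary 3.** *If the graph is unweighted and $\mu\ge1$, then $(\Lambda+\ln n)/7\le\Gamma\le1+\Lambda+\ln n$.*

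*Proof.* We have $1-r_t=\det\mathbf G_t/\det\mathbf G_{t-1}$. The matrix-tree theorem gives $\det\mathbf G_1^{-1}=n^{-1}\prod_{i\ge2}\mu\sigma_i$. Hence $\sum_{t\ge2}-\ln(1-r_t)=\Lambda+\ln n$, and Lemma 2 gives the upper bound.

For the lower bound, choose an order in which every node after the first has an earlier neighbor. Keeping only that neighbor and that edge in (5) gives $1-r_t\ge1/3$. Thus $-\ln(1-r_t)\le1.65\,r_t$, and Lemma 2 applies again. □

The term $\ln n$ pays for the constant eigenvector, which the LLGC objective allows and the kernel $\mathbf L^\dagger$ of [14] omits.

## 4. SELECTIVE SAMPLING WITH SQUARE-ROOT LEVERAGE

### 4.1 Problem Definition

The learner knows the graph and $\mu$. The order and the labeling $\mathbf y\in\{\pm1\}^n$ are fixed before the game starts. In round $t$ the learner receives node $t$, predicts $\hat y_t\in\mathbb R$, and may then query $y_t$. Let $N$ be its number of queries. For a given order and a price $c\ge0$, define

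$$R(c)=\inf_{\text{learners}}\ \max_{\mathbf y}\ \mathbb E[\mathrm{Reg}+cN].$$

The infimum ranges over all randomized learners, including those that know the order and adapt their queries to earlier answers.

### 4.2 Algorithm

SSLGC queries when the current prediction is uncertain. Algorithm 1 looks instead at how much the current label will affect later predictions. By Lemma 1, this influence is at most $\sqrt{\Delta_t}$, a number available at time $t$.

> **Algorithm 1** Square-Root Leverage Sampling
>
> **Input:** Laplacian $\mathbf L$, parameter $\mu$, price $c$
>
> Compute $\mathbf K$.
>
> **for** $t=1$ to $n$ **do**
>
> 1. Receive node $t$ and compute $\mathbf G_t$.
> 2. Predict $\hat y_t=\sum_{s<t}\mathbf G_t(t,s)\,\tilde y_s$.
> 3. Query with probability $\pi_t=\min\{1,\sqrt{\Delta_t/c}\}$, independently of earlier rounds. If $c=0$, take $\pi_t=1$.
> 4. Set $\tilde y_t=y_t/\pi_t$ if the label was queried, and $\tilde y_t=0$ otherwise.

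After $O(n^3)$ preprocessing, each round takes $O(n^2)$ arithmetic operations by rank-one updates.

### 4.3 Theoretical Analysis

Two lemmas lead to the upper bound. The first accounts for the variance caused by sampling.

**Lemma 4.** *Let $\mathbf B$ be strictly lower triangular, let $b_v\ge\|\mathbf B\mathbf e_v\|$, and let $c>0$. Query independently with probabilities $\pi_v=\min\{1,b_v/\sqrt c\}$ and predict $\mathbf B\tilde{\mathbf y}$. The expected regret exceeds that of $\mathbf B\mathbf y$ by at most $\sqrt c\sum_vb_v$, and $\mathbb EN\le\sum_vb_v/\sqrt c$.*

*Proof.* A node with $\pi_v=0$ has a zero column and plays no role. The other $\tilde y_v$ are independent, with mean $y_v$ and variance $1/\pi_v-1$. The excess regret is thus $\sum_v\|\mathbf B\mathbf e_v\|^2(1/\pi_v-1)$, whose $v$th term is at most $\sqrt c\,b_v$. The bound on $\mathbb EN$ follows from $\pi_v\le b_v/\sqrt c$. □

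The second lemma takes the place of the usual log-determinant potential.

**Lemma 5.** *For every order, $\sum_t\sqrt{\Delta_t}\le\frac{25}4S$.*

*Proof.* For nonzero $\mathbf w\in[0,1]^n$, write $\mathbf G=\mathbf G_{\mathbf w}$ and $\mathbf H=\mathbf G-\mathbf K\succeq0$. Define

$$h_u=\sqrt{H_{uu}+a_u^2},\qquad F(\mathbf w)=\sum_uw_uh_u .$$

Since $\partial G_{uu}/\partial w_t=-G_{ut}^2$,

$$\frac{\partial F}{\partial w_t}=h_t-\sum_u\frac{w_uG_{ut}^2}{2h_u}.$$

Expanding $(G_{ut}-\frac32K_{ut})^2\ge0$ gives

$$G_{ut}^2\le\tfrac32G_{ut}H_{ut}+\tfrac98K_{ut}^2 .$$

We have $H_{ut}\le h_uh_t$ and $h_u\ge a_u$. By (3), $G_{ut}\ge0$ and $\sum_uw_uG_{ut}=1$. Consequently

$$\frac{\partial F}{\partial w_t}\ge\frac{h_t}4-\frac9{16}\sum_u\frac{K_{ut}^2}{a_u}.$$

Start from $\mathbf w=\mathbf e_1$, where $F\ge\sqrt{\Delta_1}$, and raise $w_2,\dots,w_n$ from zero to one in turn. While $w_t$ rises, $h_t$ decreases to a value of at least $\sqrt{\Delta_t}$. At the end, $F(\mathbf 1)=S$. Integrating and using $\sum_tK_{ut}^2=a_u^2$ gives

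$$S\ge\frac14\sum_t\sqrt{\Delta_t}-\frac9{16}S.\qquad\square$$

**Theorem 6 (Upper Bound).** *For every order, every labeling and every $c>0$, Algorithm 1 satisfies*

$$\mathbb E\,\mathrm{Reg}\le4\Gamma+\frac{25}4\sqrt c\,S,\qquad\mathbb EN\le\frac{25S}{4\sqrt c}.$$

*For $c=0$, its regret is at most $4\Gamma$.*

*Proof.* Apply Lemma 4 with $\mathbf B=\mathbf B^\circ$ and $b_v=\sqrt{\Delta_v}$, and use Lemmas 1, 2 and 5. □

The graph structure is essential in Lemma 5. Consider unregularized least squares with scalar features $\varepsilon,\dots,\varepsilon,1$, taking $\mathbf K$ to be the hat matrix. Then $r_t=1/t$ for $t<n$. As $\varepsilon\to0$, $S$ tends to one, while $\sum_t\sqrt{\Delta_t}$ tends to $\sum_{t<n}t^{-1/2}$.

Theorem 6 also bounds mistakes. The sign of $\hat y_t$ can be wrong only when the square loss is at least one. The expected number of mistakes is therefore at most $\mathrm{OPT}(\mathbf y)+\mathbb E\,\mathrm{Reg}$.

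## 5. LOWER BOUNDS

We first compare all learners with a convex program, and then estimate the value of that program.

### 5.1 Linear Samplers Are Optimal at Every Price

Fix the order and $c\ge0$. Let

$$V(c)=\min\Big\{\operatorname{tr}\mathbf D+2\sqrt c\sum_v\|\mathbf B\mathbf e_v\|:\ (\mathbf I-\mathbf B)^\top(\mathbf I-\mathbf B)\preceq\mathbf I-\mathbf K+\mathbf D\Big\},\tag{6}$$

where $\mathbf B$ is strictly lower triangular and $\mathbf D$ is diagonal. The diagonal of the constraint gives $D_{vv}\ge K_{vv}+\|\mathbf B\mathbf e_v\|^2$. Hence $\mathbf D$ is nonnegative and the minimum is attained. Taking determinants in the constraint shows that

$$V(c)\ge\Gamma.\tag{7}$$

The dual solution of (6) will be the covariance of our adversary.

**Lemma 7.** *There exist $\mathbf C\succeq0$ with unit diagonal, a matrix $\mathbf P$, and numbers $q_v\ge0$ with $\sum_vq_v\ge V(c)/2$, such that:*

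*(a) $\sum_{t>v}P_{tv}^2\le c$ and $0\le P_{vv}\le1$ for every $v$.*

*(b) $(\mathbf K\mathbf C)_{vv}-1=q_v-P_{vv}$ for every $v$.*

*(c) Let $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf C)$ and $\mathbf z=\mathbf g+\boldsymbol\xi$, where $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I)$ is independent of $\mathbf g$. For every fixed $T\subseteq\{1,\dots,t-1\}$,*

$$\omega_t(T):=\operatorname{Var}(g_t\mid\mathbf z_T)\ge P_{tt}-\sum_{v\in T}P_{tv}^2.$$

*Proof.* The program is convex, and $\mathbf B=\mathbf 0$, $\mathbf D=2\mathbf I$ is strictly feasible. By strong duality [3, §5.9], an optimal pair $(\mathbf B,\mathbf D)$ has a multiplier $\mathbf C\succeq0$. The pair minimizes the Lagrangian

$$\operatorname{tr}\mathbf D+2\sqrt c\sum_v\|\mathbf B\mathbf e_v\|+\operatorname{tr}\big(\mathbf C[(\mathbf I-\mathbf B)^\top(\mathbf I-\mathbf B)-\mathbf I+\mathbf K-\mathbf D]\big),$$

and the matrix in square brackets annihilates $\mathbf C$. Put

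$$\mathbf P=(\mathbf I-\mathbf B)\mathbf C,\qquad q_v=D_{vv}+\sqrt c\,\|\mathbf B\mathbf e_v\|.$$

Then $q_v\ge0$ and $\sum_vq_v\ge V(c)/2$.

Stationarity in $\mathbf D$ gives $C_{vv}=1$. Stationarity in column $v$ of $\mathbf B$ says that $(P_{tv})_{t>v}$ is $\sqrt c$ times a subgradient of the norm at $(B_{tv})_{t>v}$. Thus

$$\sum_{t>v}P_{tv}^2\le c,\qquad P_{tv}B_{tv}\ge0,\qquad\sum_tP_{tv}B_{tv}=\sqrt c\,\|\mathbf B\mathbf e_v\|.$$

Complementary slackness reads $(\mathbf I-\mathbf K+\mathbf D)\mathbf C=(\mathbf I-\mathbf B)^\top\mathbf P$. Its $(v,v)$ entry is (b).

Fix $t$ and let $X=((\mathbf I-\mathbf B)\mathbf g)_t$. Then $\mathbb E[Xg_v]=P_{tv}$ and

$$\mathbb EX^2=P_{tt}-\sum_vP_{tv}B_{tv}\le P_{tt}.$$

Cauchy–Schwarz gives $P_{tt}^2\le\mathbb EX^2\le P_{tt}$, which completes (a).

For (c), take any coefficients $\beta_v$ and put $W=g_t-\sum_{v\in T}\beta_vg_v$. Since $W^2\ge2WX-X^2$,

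$$\mathbb E\Big(g_t-\sum_{v\in T}\beta_vz_v\Big)^2=\mathbb EW^2+\sum_{v\in T}\beta_v^2\ge P_{tt}+\sum_{v\in T}(\beta_v^2-2\beta_vP_{tv})\ge P_{tt}-\sum_{v\in T}P_{tv}^2 .$$

The minimum of the left side over the coefficients is $\omega_t(T)$. □

**Theorem 8.** *For every graph, every known order and every $c\ge0$,*

$$V(c)/30\le R(c)\le V(c).$$

*The upper bound is attained by linear prediction from independently sampled labels, with query probabilities that do not depend on the labels.*

*Proof.* Let $(\mathbf B,\mathbf D)$ solve (6). The predictions $\mathbf B\mathbf y$ have regret at most $\mathbf y^\top\mathbf D\mathbf y=\operatorname{tr}\mathbf D$. Lemma 4 with $b_v=\|\mathbf B\mathbf e_v\|$ gives the upper bound. If $c=0$, query every label.

For the lower bound we turn the Gaussian vector of Lemma 7 into bounded labels through its phase, as in random Fourier features [19]. Given $(\mathbf g,\mathbf z)$, draw independent signs $y_v^{(1)}$ and $y_v^{(2)}$ with means $\cos z_v$ and $\sin z_v$. Run two independent copies of an arbitrary learner, one on each labeling. Write

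$$Y_v=y_v^{(1)}+\mathrm iy_v^{(2)},\qquad\hat Y_v=\hat y_v^{(1)}+\mathrm i\hat y_v^{(2)}.$$

By (2),

$$\mathrm{Reg}_1+\mathrm{Reg}_2=\mathbf Y^*\mathbf K\mathbf Y+\sum_t\big(|\hat Y_t|^2-2\operatorname{Re}(\hat Y_t\overline{Y_t})\big).\tag{8}$$

*The benchmark term.* For $u\ne v$,

$$\mathbb E\operatorname{Re}(Y_u\overline{Y_v})=\mathbb E\cos(z_u-z_v)=e^{C_{uv}-2}.$$

For $u=v$ the left side is $2$, which exceeds $e^{C_{vv}-2}$. Each column of $\mathbf K$ is a probability vector. Jensen's inequality and parts (a) and (b) of Lemma 7 therefore give

$$\mathbb E\,\mathbf Y^*\mathbf K\mathbf Y\ge\frac1e\sum_ve^{(\mathbf K\mathbf C)_{vv}-1}=\frac1e\sum_ve^{q_v-P_{vv}}\ge\frac1e\sum_ve^{-P_{vv}}+\frac{V(c)}{2e^2}.\tag{9}$$

*The learners' term.* Let $T_t$ be the set of nodes queried by either copy before round $t$. Let $\mathcal F_t$ be generated by both random seeds and the triples $(v,z_v,Y_v)$ for $v\in T_t$. The prediction $\hat Y_t$ is $\mathcal F_t$-measurable.

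Each query decision is a function of the seeds and the earlier triples, and the law of $Y_v$ given $z_v$ does not involve $\mathbf g$. The likelihood of $\mathbf g$ is thus proportional to $\prod_{v\in T_t}e^{-(z_v-g_v)^2/2}$, exactly as for a fixed query set. Given $\mathcal F_t$, the variable $z_t$ is consequently Gaussian with variance $1+\omega_t(T_t)$. Completing the square shows that the conditional mean of the $t$th summand in (8) is at least

$$-|\mathbb E[Y_t\mid\mathcal F_t]|^2=-e^{-1-\omega_t(T_t)}\ge-\frac1e\Big(e^{-P_{tt}}+\sum_{v\in T_t}P_{tv}^2\Big).\tag{10}$$

The last step uses Lemma 7(c) and the fact that $e^{-x}$ is decreasing and 1-Lipschitz on $[0,\infty)$. By Lemma 7(a),

$$\sum_t\sum_{v\in T_t}P_{tv}^2\le c(N_1+N_2).$$

When (9) and (10) are substituted into (8), the terms $e^{-P_{tt}}$ cancel. We obtain

$$\mathbb E[\mathrm{Reg}_1+cN_1]+\mathbb E[\mathrm{Reg}_2+cN_2]\ge\frac{V(c)}{2e^2}.$$

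Both labelings are independent of the seeds. So some fixed labeling has expected cost at least $V(c)/(4e^2)\ge V(c)/30$. □

The two copies are what make adaptivity harmless. The modulus of the conditional mean of $e^{\mathrm iz_t}$ depends on which nodes were queried, but not on the answers.

### 5.2 The Closed Form

It remains to bound $V(c)$ from below by $\sqrt c\,S$. For a set $X$ of nodes, define

$$\psi_X(v)=\sum_{u\in X}K_{uv}^2 .$$

The next lemma is a case of the principle that entrywise powers of potential kernels are again potentials [12]. We give a direct proof.

**Lemma 9.** *For nonempty $X$, the maximum of $\psi_X$ over all nodes is attained in $X$.*

*Proof.* Let $v\notin X$ and $u\in X$. The $(v,u)$ entry of $(\mathbf I+\mu\mathbf L)\mathbf K=\mathbf I$ gives

$$K_{vu}=\sum_xp_xK_{xu},\qquad p_x=\frac{\mu A_{vx}}{1+\mu\sum_{x'}A_{vx'}}.$$

Here $\sum_xp_x<1$. By Cauchy–Schwarz, $K_{vu}^2\le\sum_xp_xK_{xu}^2$. Summing over $u\in X$ yields $\psi_X(v)\le\sum_xp_x\psi_X(x)<\max\psi_X$. □

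We use this lemma to show that nodes with comparable values of $a_v$ interact strongly with one another. The argument compares level sets, in the manner of the good-$\lambda$ method [4]. Define

$$\theta=\min_v\frac{a_v}{K_{vv}}\ge1.$$

**Lemma 10.** *If $0\le c\le\theta^2$, then $V(c)\ge\sqrt c\,S/182$.*

*Proof.* For each integer $j$, let

$$X_j=\{v:2^j<a_v\le2^{j+1}\},\qquad Z_j=\{v:a_v^2>4^j/2\},\qquad E_j=\sum_{v\in X_j}\psi_{X_j}(v).$$

We consider only those $j$ for which $X_j$ is nonempty.

On the complement $Z_j^c$ we have $\psi_{Z_j^c}(v)\le a_v^2\le4^j/2$. By Lemma 9 the bound $\psi_{Z_j^c}\le4^j/2$ holds at every node. Since $\psi_{Z_j}(v)+\psi_{Z_j^c}(v)=a_v^2$, it follows that $\psi_{Z_j}\ge4^j/2$ on $X_j$.

By Markov's inequality, there is a set $X'\subseteq X_j$ with $|X'|\ge|X_j|/2$ on which $\psi_{X_j}\le2E_j/|X_j|$. By Lemma 9, $\psi_{X'}\le2E_j/|X_j|$ at every node. The symmetry of $\mathbf K$ now gives

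$$\frac{4^j|X_j|}4\le\sum_{v\in X'}\psi_{Z_j}(v)=\sum_{u\in Z_j}\psi_{X'}(u)\le\frac{2E_j|Z_j|}{|X_j|}.$$

Hence $E_j\ge4^j|X_j|^2/(8|Z_j|)$.

Define $\mathbf J$ by $J_{uv}=\sqrt c\,2^{-j-1}K_{uv}$ when $u$ and $v$ lie in the same set $X_j$, and $J_{uv}=0$ otherwise. It is block diagonal with semidefinite blocks. It satisfies $\|\mathbf J\mathbf e_v\|\le\sqrt c$ and $J_{vv}\le\sqrt c\,K_{vv}/a_v\le1$.

Every feasible pair in (6) has $\mathbf K\preceq\mathbf D+\mathbf B+\mathbf B^\top$. Therefore

$$\operatorname{tr}(\mathbf K\mathbf J)\le\operatorname{tr}\mathbf D+2\sqrt c\sum_v\|\mathbf B\mathbf e_v\|.$$

By Cauchy–Schwarz,

$$V(c)\ge\operatorname{tr}(\mathbf K\mathbf J)=\sqrt c\sum_j\frac{E_j}{2^{j+1}}\ge\frac{\sqrt c}{16}\sum_j\frac{2^j|X_j|^2}{|Z_j|}\ge\frac{\sqrt c}{16}\cdot\frac{(\sum_j2^j|X_j|)^2}{\sum_j2^j|Z_j|}.$$

We have $\sum_j2^j|X_j|\ge S/2$. Summing a geometric series for each node gives $\sum_j2^j|Z_j|\le2\sqrt2\,S$. The lemma follows because $128\sqrt2<182$. □

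**Theorem 11 (Minimax Cost).** *For every graph, every order and $0\le c\le\theta^2$, and in particular for $0\le c\le1$,*

$$\frac1{30}\max\Big\{\Gamma,\frac{\sqrt c\,S}{182}\Big\}\le R(c)\le4\Gamma+13\sqrt c\,S.$$

*Algorithm 1 attains the upper bound without knowing the order.*

*Proof.* Combine Theorems 6 and 8, Eq. (7) and Lemma 10. □

Some restriction on $c$ is necessary. Predicting zero without querying costs at most $n$, while $S\to n$ as $\mu\to0$. So the formula cannot hold on all graphs for unbounded $c$.

**Corollary 12 (Label Complexity).** *There is an absolute constant $\alpha>0$ with the following property. Suppose $8\Gamma\le\rho\le\alpha\theta S$. For every order, $\Theta(S^2/\rho)$ expected queries are necessary and sufficient to guarantee expected regret at most $\rho$ on every labeling.*

*Proof.* With $\sqrt c=2\rho/(25S)$, Theorem 6 gives regret at most $\rho$ using at most $79S^2/\rho$ expected queries.

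Conversely, put $\beta=1/5460$ and $\alpha=\beta/2$. Suppose a learner has expected regret at most $\rho$ and makes at most $Q$ expected queries on every labeling. Take $\sqrt c=2\rho/(\beta S)\le\theta$. Theorem 11 gives $\rho+cQ\ge2\rho$, so $Q\ge\beta^2S^2/(4\rho)$. □

### 5.3 Deterministic Samplers

Algorithm 1 is randomized, whereas SSLGC is deterministic. Against arbitrary labels this difference matters, whatever rank or threshold is chosen.

**Proposition 13.** *For every graph, every order and every deterministic learner, there is a labeling on which $\mathrm{Reg}\ge(n-N)^2/n$.*

*Proof.* Answer each query with a sign satisfying $\hat y_ty_t\le0$. This fixes all predictions and the set of queried nodes. Complete the labeling in two ways, with all unqueried labels equal to $+1$ or all equal to $-1$.

Averaged over the two labelings, the sum in (2) is nonnegative. Since $\mathbf K\succeq\mathbf 1\mathbf 1^\top/n$, the average of $\mathbf y^\top\mathbf K\mathbf y$ is at least $(n-N)^2/n$. □

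## 6. CASE STUDIES

We now ask how many labels keep the regret within a constant factor of its value with all labels. Specifically, we take $\rho=8\Gamma$.

On a vertex-transitive graph,

$$S^2=n\operatorname{tr}\mathbf K^2,\qquad\theta=S/\operatorname{tr}\mathbf K.$$

Applying AM–GM to the eigenvalues of $\mathbf I-\mathbf K+\mathbf D$ shows that $\operatorname{tr}\mathbf K\le\Gamma$. So Corollary 12 applies whenever $S^2/\Gamma^2\ge8/\alpha$, and the answer is then $\Theta(n\operatorname{tr}\mathbf K^2/\Gamma)$.

**Cliques.** For $\mu\ge1$, every nonzero Laplacian eigenvalue equals $n$. Hence $\Lambda\le1$ and $1\le\operatorname{tr}\mathbf K^2\le2$, and Corollary 3 gives $\Gamma=\Theta(\ln n)$.

**Tori.** The $m$-dimensional discrete torus has eigenvalues $\sum_{k=1}^m(2-2\cos\phi_k)=\Theta(\|\boldsymbol\phi\|^2)$, for frequencies $\boldsymbol\phi$ on a grid in $[-\pi,\pi]^m$. Fix $\mu\ge2$ and let the side length grow. By Corollary 3, $\Gamma/n$ and $\operatorname{tr}\mathbf K^2/n$ are respectively of the order of

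$$\int_0^1\ln\Big(1+\frac1{\mu x^2}\Big)x^{m-1}\,dx\qquad\text{and}\qquad\int_0^1\frac{x^{m-1}}{(1+\mu x^2)^2}\,dx .$$

Table 1 lists the resulting orders. The ratio $S^2/\Gamma^2$ tends to infinity with $\mu$ for these tori, and with $n$ for the clique, so Corollary 12 applies.

**Table 1: Labels needed for regret $8\Gamma$, up to constant factors. For the tori, $\mu$ exceeds an absolute constant and $n$ is large in terms of $\mu$. For the clique, $\mu\ge1$ and $n$ is large.**

| Graph | $\Gamma$ | $\operatorname{tr}\mathbf K^2$ | Labels |
|---|---|---|---|
| Cycle | $n/\sqrt\mu$ | $n/\sqrt\mu$ | $n$ |
| 2-dimensional torus | $n\ln\mu/\mu$ | $n/\mu$ | $n/\ln\mu$ |
| 3-dimensional torus | $n/\mu$ | $n/\mu^{3/2}$ | $n/\sqrt\mu$ |
| 4-dimensional torus | $n/\mu$ | $n\ln\mu/\mu^2$ | $n\ln\mu/\mu$ |
| Clique | $\ln n$ | $1$ | $n/\ln n$ |

On the cycle, no sampler saves more than a constant factor of the labels, however strong the regularization. The tori of dimension three and four have the same order of regret but need very different numbers of labels. Thus the full-label regret does not determine the label complexity.

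## 7. CONCLUSIONS

We studied selective sampling against the LLGC objective with square loss and arbitrary labels fixed in advance. For label prices up to $\theta^2\ge1$, the minimax cost is $\Theta(\Gamma+\sqrt c\,S)$ on every connected graph and for every order. In that range, knowledge of the order, adaptive queries and nonlinear prediction together gain only a constant factor.

For larger prices, Theorem 8 still determines the cost when the order is known. We leave open whether a learner that does not know the order can match it there.
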